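# CONVERGENCE OF NORMALIZED GRADIENT DESCENT BY CLIPPED LYAPUNOV FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalized gradient descent (NGD) moves a prescribed distance against a subgradient of the objective. A recent theorem states that, with stepsizes $c/(k+1)$, every bounded NGD trajectory converges to a critical point when the objective is locally Lipschitz and definable in a polynomially bounded o-minimal structure. We give a short proof of this theorem. Its geometric inputs are those of the continuous-time theory: Whitney stratifications and the Kurdyka–Łojasiewicz inequality. An explicit clipping formula joins the Lyapunov functions of the individual strata into one function that almost decreases at every small step. The formula is definable in its error tolerance, so one application of polynomial boundedness supplies the only rate needed. The proof allows arbitrary stepsizes below the harmonic schedule, and therefore also gives the known convergence theorem for the subgradient method.

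## 1 INTRODUCTION

In normalized gradient descent (NGD), the objective determines the direction of each step and the schedule determines its length. For a locally Lipschitz function $f$ with Clarke subdifferential $\partial f$, the update is

$$x_{k+1}=x_k-\alpha_k\frac{v_k}{\|v_k\|},\qquad 0\ne v_k\in\partial f(x_k),\tag{1}$$

and the iterate stays in place if $\partial f(x_k)=\{0\}$. The main convergence theorem of (Anonymous, 2026, Theorem 2.3) concerns objectives definable in a polynomially bounded o-minimal structure. It shows that every bounded trajectory with $\alpha_k=c/(k+1)$ converges to a critical point. The objective can increase along such a trajectory, and the trajectory has infinite length unless it stops. The finite-length argument for gradient flows (Kurdyka, 1998) therefore does not apply directly.

Earlier proofs of point convergence follow the iterates as they pass from one stratum to another. For the unnormalized subgradient method, (Lai & Song, 2026a) prove convergence with decreasing steps of order $1/k$ by means of Lipschitz $L$-regular stratifications. (Chzhen & Schechtman, 2026) give a second proof, together with explicit stationarity rates. They use Lipschitz stratifications, nested neighborhoods, and a rule that selects an active stratum at each iteration. For NGD, (Anonymous, 2026, Appendix B) construct a stratification that is both $L$-regular and strict Thom, and estimate projected lengths in stepsize-dependent neighborhoods of its strata. They then combine these estimates through the diameter theorem of (Lai & Song, 2026b).

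**Our contributions.** We prove the NGD theorem in full (Theorem 2.1) without tracking the strata that a trajectory visits. The main step is a clipping construction (Proposition A.3). It turns a function that decreases along each stratum into a nearby function that almost decreases under every small discrete step. Table 1 lists what the argument replaces. We need only an upper bound on the stepsizes, so the convergence theorem for the subgradient method follows as a special case (Corollary 2.2).

Table 1: Ingredients of the two proofs of harmonic convergence for NGD.

| Task | (Anonymous, 2026) | This paper |
|---|---|---|
| Stratification | $L$-regular and strict Thom, built from Lipschitz stratifications | Whitney (a) |
| Power estimates | A hierarchy of exponents and neighborhoods (Lemmas B.4–B.5) | One bound for one function of one variable |
| Motion along strata | Two projected-length estimates (Lemmas B.6–B.7) | One pointwise inequality |
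| Passage between strata | External diameter theorem | One max–min formula |
| Prior convergence of $f(x_k)$ | Differential inclusions and chain transitivity | Not needed |

Several ingredients have precedents. All three proofs above use the objective composed with the projection onto a stratum as a local Lyapunov function. Patching local functions by taking maxima after small perturbations is the technique of (Richberg, 1968) in pluripotential theory; see also (Harvey et al., 2020). Max–min Lyapunov functions are used for switched systems (Della Rossa et al., 2020). Our treatment of singular levels adapts the classical deduction of Thom's condition from the Łojasiewicz inequality and Whitney's condition (Hamm & Lê, 1973). The final summation is the usual doubling trick.

Section 3 explains the idea, and Appendix A contains the whole proof.

## 2 SETUP AND MAIN RESULTS

**Notation.** We use the Euclidean inner product and norm. For a set $A$, $d(x,A)$ is the distance to $A$ and $P_A$ is the nearest-point mapping. For a submanifold $M$, $T_yM$ is its tangent space and $\nabla_Mh$ is the Riemannian gradient of $h|_M$.

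Definability refers to one fixed o-minimal structure on the real field (van den Dries & Miller, 1996). Any set described by a first-order formula in definable data is definable. The structure is polynomially bounded if each definable function on a half-line $(t_0,\infty)$ is eventually bounded in absolute value by a power of $t$.

As in (Anonymous, 2026), put $\mathcal N_Cf(x)=\{v/\|v\|:0\ne v\in\partial f(x)\}$ if $\partial f(x)\neq\{0\}$, and $\mathcal N_Cf(x)=\{0\}$ otherwise. NGD then reads

$$x_{k+1}=x_k-\alpha_ku_k,\qquad u_k\in\mathcal N_Cf(x_k).\tag{2}$$

**Theorem 2.1** (Convergence at or below the harmonic schedule)**.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and definable in a polynomially bounded o-minimal structure, and let $c>0$. Every bounded trajectory of (2) with*

$$0\le\alpha_k\le\frac c{k+1}$$

*converges to a point $x^*$. If $\sum_k\alpha_k=\infty$, then $0\in\partial f(x^*)$.*

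The case $\alpha_k=c/(k+1)$ is (Anonymous, 2026, Theorem 2.3). The next statement contains (Lai & Song, 2026a, Corollary 1.2).

**Corollary 2.2** (Subgradient method)**.** *Let $f$ and $c$ be as in Theorem 2.1. Suppose that $0<\gamma_k\le c/(k+1)$ and $\sum_k\gamma_k=\infty$. Then every bounded sequence with $x_{k+1}=x_k-\gamma_kv_k$ and $v_k\in\partial f(x_k)$ converges to a critical point.*

*Proof.* The sequence satisfies (2) with $\alpha_k=\gamma_k\|v_k\|$. The $v_k$ are bounded, so Theorem 2.1 gives a limit $x^*$. If $0\notin\partial f(x^*)$, then $\liminf_k\|v_k\|>0$ because $\partial f$ has closed graph. Thus $\sum_k\alpha_k=\infty$, contradicting the last assertion of the theorem. □

## 3 POINT CONVERGENCE BY CLIPPING

This section outlines the argument of Appendix A. Let $\Gamma$ be the closure of the graph of $\mathcal N_Cf$. After reparametrizing the values of $f$, we obtain a continuous function $g=\psi\circ f$ and a partition of a ball into manifolds $M$ such that

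$$\|P_{T_yM}u\|\le\langle\nabla_Mg(y),u\rangle\qquad\big(y\in M,\ (y,u)\in\Gamma\big)$$

(Lemma A.2). For $\|e\|\le1$, the function $V=g+\langle e,\cdot\rangle$ therefore satisfies $\langle\nabla_MV(y),u\rangle\ge0$. It suffices to show that $V(x_k)$ converges for each such $V$, since the coordinates of $x_k$ are differences of these values.

Near $M$, the smooth function $H=V\circ P_M$ increases at rate at most $\varepsilon$ under small steps. We join these local functions one at a time. If $W$ is the function built so far, we replace it by

$$\max\{W-\tau,\ \min\{H,\ W+\tau\}\},$$

where $\tau\ge0$ is $\varepsilon$-Lipschitz, positive on $M$, and zero outside the region where $H$ is useful. The new function equals $H$ near $M$ and equals $W$ where $\tau=0$. Maxima and minima preserve one-step descent inequalities, so the operation adds only $\varepsilon$ to the permitted rate of increase.

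For example, take $f(x)=V(x)=|x|$ on $(-1,1)$ and $M=\{0\}$. Then $H=0$, and the formula gives $\max\{|x|-\tau(x),0\}$. This function is constant near the origin, so small oscillations across the kink no longer increase it.

After finitely many replacements, compactness gives a threshold $r(\varepsilon)>0$ below which every step almost decreases the resulting function. We do not have to estimate this threshold by hand. It is a definable function of $\varepsilon$, so it exceeds a power of $\varepsilon$. On the block $2^j\le k<2^{j+1}$, we can therefore take $\varepsilon$ exponentially small in $j$. The stepsizes in each block sum to at most $c$, so the errors form a geometric series.

## 4 CONCLUSION AND LIMITATIONS

Harmonic convergence of NGD, and of the subgradient method, follows from a pointwise inequality on strata and a clipping construction. The price of the short argument is that its exponent is not explicit. In particular, it does not give the rates of (Chzhen & Schechtman, 2026). We neither use nor reprove the other results of (Anonymous, 2026), which concern general vanishing stepsizes, boundedness, the planar case, and counterexamples.

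## AI USE STATEMENT

An AI assistant developed the proof and wrote this manuscript. The proof has not been refereed or formally verified.

## REFERENCES

Anonymous. Convergence analysis of normalized gradient descent for definable functions, 2026. Under review at ICLR 2027.

Jérôme Bolte, Aris Daniilidis, Adrian S. Lewis, and Masahiro Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18(2):556–572, 2007. Numbering as in arXiv:math/0601530.

Evgenii Chzhen and Sholom Schechtman. On convergence rates of subgradient descent on semialgebraic functions, 2026. arXiv:2604.17060.

Frank H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

Matteo Della Rossa, Aneel Tanwani, and Luca Zaccarian. Max–min Lyapunov functions for switched systems and related differential inclusions. *Automatica*, 120:109123, 2020.

Ewa Dudek and Konstanty Holly. Nonlinear orthogonal projection. *Annales Polonici Mathematici*, 59(1):1–31, 1994.

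Helmut A. Hamm and Lê Dũng Tráng. Un théorème de Zariski du type de Lefschetz. *Annales scientifiques de l'École Normale Supérieure*, 6(3):317–355, 1973.

F. Reese Harvey, H. Blaine Lawson, Jr., and Szymon Pliś. The Richberg technique for subsolutions. *Communications in Analysis and Geometry*, 28(8):1787–1806, 2020.

Cédric Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Mathematical Programming*, 202:355–383, 2023.

Krzysztof Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783, 1998.

Lexiao Lai and Mingzhi Song. On the diameter of subgradient sequences in o-minimal structures, 2026a. arXiv:2511.06868.

Lexiao Lai and Mingzhi Song. Convergence of difference inclusions: A diameter criterion and step-size conditions, 2026b. arXiv:2605.14345.

Rolf Richberg. Stetige streng pseudokonvexe Funktionen. *Mathematische Annalen*, 175:257–286, 1968.

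Lou van den Dries and Chris Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

## A CONVERGENCE AT OR BELOW THE HARMONIC SCHEDULE

Let $f$ and $(x_k)$ be as in Theorem 2.1. Fix a closed ball $K$ containing the trajectory and an open ball $O\supseteq K$ of radius $D\ge1$. Set

$$\Gamma=\overline{\operatorname{gph}\mathcal N_Cf}.$$

The mapping $\partial f$ has nonempty compact convex values, is locally bounded, and has closed graph (Clarke, 1990, Propositions 2.1.2 and 2.1.5). Its definition is first order in $f$, so $\partial f$ and $\Gamma$ are definable. If $(y,u)\in\Gamma$, then either $u=0$ or

$$u=\lim_j\frac{v_j}{\|v_j\|}\quad\text{for some }y_j\to y\text{ and }0\ne v_j\in\partial f(y_j).\tag{3}$$

In particular, $\|u\|\le1$.

### A.1 CLASSICAL TOOLS

By a *stratification* of a definable set $G$ we mean a finite partition into definable $C^2$ submanifolds $S$ such that each point of $G\cap(\overline S\setminus S)$ lies in a stratum of dimension less than $\dim S$. If the strata are listed by nonincreasing dimension, the union of any initial segment of the list is open in $G$. We use the following four facts.

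**(F1) Whitney stratification** (van den Dries & Miller, 1996, 4.8). Given a definable set $G$ and finitely many other definable sets, there is a stratification of $G$ compatible with them: each stratum is contained in or disjoint from each of these sets. It can be chosen to satisfy Whitney's condition (a). That is, if $z_j\to z$ in $G$, $\nu_j\to\nu$, and $\nu_j$ is normal at $z_j$ to the stratum through $z_j$, then $\nu$ is normal at $z$ to the stratum through $z$.

**(F2) Projection formula** (Bolte et al., 2007, Proposition 4 and Lemma 8). There is a stratification $\mathcal M$ of $\mathbb R^n$ such that $f|_M$ is $C^1$ for each $M\in\mathcal M$ and

$$P_{T_yM}v=\nabla_Mf(y)\qquad\big(y\in M,\ v\in\partial f(y)\big).$$

**(F3) Kurdyka–Łojasiewicz inequality** (Kurdyka, 1998, Theorem 1; Bolte et al., 2007, Theorem 10 and Remark 8). Let $M$ be a bounded definable $C^2$ submanifold, and let $h:M\to(0,\infty)$ be definable and $C^1$. There are $\rho>0$ and a continuous increasing definable function $\varphi:[0,\rho]\to\mathbb R$, of class $C^1$ on $(0,\rho)$, such that $\varphi'(h(y))\|\nabla_Mh(y)\|\ge1$ whenever $h(y)<\rho$.

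**(F4) Tubular neighborhoods** (Dudek & Holly, 1994). For a $C^2$ submanifold $M$, the mapping $P_M$ is single valued and $C^1$ on an open neighborhood of $M$. Its derivative at $y\in M$ is $P_{T_yM}$.

### A.2 A PARTITION THAT CONTROLS TANGENTIAL MOTION

Fix $\mathcal M$ from (F2). We first make (F3) uniform over all levels. Uniform versions of the inequality are known (compare Josz, 2023), and the one we need follows by compactness.

**Lemma A.1.** *There are a finite set $\Sigma\subseteq\mathbb R$ and a continuous nondecreasing definable function $\psi:\mathbb R\to\mathbb R$, of class $C^1$ outside $\Sigma$, such that*

$$\psi'(f(y))\,\|\nabla_Mf(y)\|\ge1\qquad\big(M\in\mathcal M,\ y\in M\cap O,\ f(y)\notin\Sigma\big).\tag{4}$$

*Proof.* Fix $s\in\mathbb R$. For each $M\in\mathcal M$ and $\sigma\in\{-1,1\}$, apply (F3) to $h=\sigma(f-s)$ on $M\cap O\cap\{h>0\}$. Extend the resulting $\varphi$ continuously to $\mathbb R$ by constants. The function $t\mapsto\sigma\varphi(\sigma(t-s))$ is continuous, nondecreasing, definable, and $C^1$ outside $\{s,s+\sigma\rho\}$.

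Let $\psi_s$ be the sum of these finitely many functions, $\Sigma_s$ the set of their exceptional points, and $\rho_s$ the least of their radii $\rho$. Then $\psi_s$ and $\Sigma_s$ satisfy (4) at the points where $|f(y)-s|<\rho_s$. Finitely many intervals $(s-\rho_s,s+\rho_s)$ cover the compact set $f(\overline O)$. Take for $\psi$ the sum of the corresponding $\psi_s$, and for $\Sigma$ the union of the corresponding $\Sigma_s$. □

Put $g=\psi\circ f$, a continuous definable function on $\mathbb R^n$.

**Lemma A.2.** *There is a partition of $O$ into nonempty definable $C^2$ submanifolds $M_1,\dots,M_T$ such that, for every $i$, the set $O_i=M_1\cup\dots\cup M_i$ is open, $g|_{M_i}$ is $C^1$, and*

$$\|P_{T_yM_i}u\|\le\langle\nabla_{M_i}g(y),u\rangle\qquad\big(y\in M_i,\ (y,u)\in\Gamma\big).\tag{5}$$

*Proof.* Let $Z=O\cap f^{-1}(\Sigma)$, which is closed in $O$. Inequality (5) is trivial for $u=0$, so we consider only directions of the form (3).

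*Step 1: the pieces outside $Z$.* Begin the list with the nonempty sets $(M\cap O)\setminus Z$, $M\in\mathcal M$, by nonincreasing dimension. Their initial unions are open.

At a point $y$ of such a piece, (4) and (F2) give $0\notin\partial f(y)$. Passing to a convergent subsequence of $(v_j)$ in (3) thus gives $u=v/\|v\|$ with $v\in\partial f(y)$. Hence $P_{T_yM}u=\nabla_Mf(y)/\|v\|$ is a positive multiple of $\nabla_Mg(y)$. Since $\|\nabla_Mg(y)\|\ge1$ by (4), inequality (5) follows.

*Step 2: the pieces inside $Z$.* Apply (F1) to the graph of $g|_O$, compatibly with the sets $M\times\mathbb R$ for $M\in\mathcal M$ and $f^{-1}(s)\times\mathbb R$ for $s\in\Sigma$. Each stratum above $Z$ has the form $R\times\{\psi(s)\}$, where $f\equiv s$ on $R$ and $R$ lies in one member of $\mathcal M$. The sets $R$ stratify $Z$, because $x\mapsto(x,g(x))$ is a homeomorphism onto the graph. Append them to the list by nonincreasing dimension. The complement in $O$ of each new initial union is closed in $Z$, so that union is open.

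We claim that, for $x\in O$ and $0\ne v\in\partial f(x)$, there is $\lambda\in[0,1]$ such that $(v/\|v\|,-\lambda)$ is normal to the graph stratum through $(x,g(x))$. Let $M\in\mathcal M$ contain $x$.

- If $x$ lies in a piece $R\subseteq Z$, then $R\subseteq M$ and $f$ is constant on $R$. By (F2), $v\perp T_xR$. Take $\lambda=0$.
- If $x\notin Z$, the stratum lies in the graph of $g|_M$. By (F2), its tangent vectors have the form $\big(w,\psi'(f(x))\langle v,w\rangle\big)$ with $w\in T_xM$. Take $\lambda=1/\big(\psi'(f(x))\|v\|\big)$. This lies in $(0,1]$ by (4), since $\|v\|\ge\|\nabla_Mf(x)\|$.

Now let $y$ lie in a piece $R\subseteq Z$, and let $u$ be given by (3). Apply the claim to $(y_j,v_j)$ for large $j$, and pass to a subsequence along which $\lambda_j\to\lambda$. By condition (a), $(u,-\lambda)$ is orthogonal to $T_yR\times\{0\}$. Thus $u\perp T_yR$. Since $g$ is constant on $R$, both sides of (5) vanish. □

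### A.3 THE CLIPPING CONSTRUCTION

Keep the partition of Lemma A.2, and put $O_0=\varnothing$.

**Proposition A.3.** *Let $V:\mathbb R^n\to\mathbb R$ be continuous and definable. Suppose that, for every $i$, $V|_{M_i}$ is $C^1$ and*

$$\langle\nabla_{M_i}V(y),u\rangle\ge0\qquad\big(y\in M_i,\ (y,u)\in\Gamma\big).\tag{6}$$

*Then there is $N\ge1$ with the following property. For every sufficiently small $\varepsilon>0$, some function $W:\mathbb R^n\to\mathbb R$ satisfies $|W-V|\le TD\varepsilon$ and*

$$W(x-au)\le W(x)+T\varepsilon a\qquad\big(x\in K,\ (x,u)\in\Gamma\big)\tag{7}$$

*for all $0\le a\le\varepsilon^N$.*

*Proof.* Call a function $F$ defined near $y$ *$\eta$-descending at $y$* if there is $r>0$ such that

$$F(x-au)\le F(x)+\eta a\quad\text{whenever }(x,u)\in\Gamma,\ \|x-y\|<r,\ 0\le a<r.\tag{8}$$

This property depends only on the values of $F$ near $y$, and the set of points where it holds is open. If two functions are $\eta$-descending at $y$, so are their maximum and minimum. Since $\|u\|\le1$, adding an $\varepsilon$-Lipschitz function to an $\eta$-descending function gives an $(\eta+\varepsilon)$-descending function.

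*Step 1: one function for each piece.* Let $\Omega_i$ be the set of points of $O_i$ near which $P_{M_i}$ is single valued and $C^1$. It is open and definable, and it contains $M_i$ by (F4). The function $H_i=V\circ P_{M_i}$ is definable and $C^1$ on $\Omega_i$. On $M_i$ it satisfies $H_i=V$ and $\nabla H_i=\nabla_{M_i}V$. For $\varepsilon>0$, define the open set

$$U_i=\{y\in\Omega_i:H_i\text{ is }\varepsilon\text{-descending at }y\}.$$

We have $M_i\subseteq U_i$. Indeed, suppose that $y\in M_i\setminus U_i$. The mean value theorem gives $(y_j,w_j)\in\Gamma$ and points $z_j$ with $y_j,z_j\to y$ and $\langle\nabla H_i(z_j),w_j\rangle<-\varepsilon$. Any accumulation point $u$ of the bounded sequence $(w_j)$ satisfies $(y,u)\in\Gamma$ and $\langle\nabla_{M_i}V(y),u\rangle\le-\varepsilon$, contrary to (6).

*Step 2: joining the functions.* Set

$$\tau_i(x)=\frac\varepsilon2\max\big\{0,\ d(x,\mathbb R^n\setminus U_i)-d(x,M_i)\big\}.\tag{9}$$

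This function is $\varepsilon$-Lipschitz, positive on $M_i$, zero outside $U_i$, and at most $D\varepsilon$. Starting from $W_0=V$, define

$$W_i=\begin{cases}\max\big\{W_{i-1}-\tau_i,\ \min\{H_i,\ W_{i-1}+\tau_i\}\big\}&\text{on }U_i,\\ W_{i-1}&\text{outside }U_i.\end{cases}\tag{10}$$

Then $|W_i-W_{i-1}|\le\tau_i$ everywhere. By induction, $|W_i-V|\le iD\varepsilon$, and $W_i=V$ outside $O_i$. Each $W_i$ is also continuous. On $U_i$ this follows from (10), and at other points it follows from $|W_i-W_{i-1}|\le\tau_i$, because $\tau_i$ vanishes there.

We show by induction that $W_i$ is $i\varepsilon$-descending at every $y\in O_i$. The case $i=0$ is vacuous. For $i\ge1$ there are three possibilities.

1. *$y\in M_i$.* Since $y\notin O_{i-1}$, we have $W_{i-1}(y)=V(y)=H_i(y)$, while $\tau_i(y)>0$. By continuity, $|H_i-W_{i-1}|<\tau_i$ near $y$. Thus $W_i$ agrees near $y$ with $H_i$, which is $\varepsilon$-descending at $y$.
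2. *$y\in O_{i-1}\cap U_i$.* The three functions $H_i$ and $W_{i-1}\pm\tau_i$ are $i\varepsilon$-descending at $y$. By (10), so is $W_i$.
3. *$y\in O_{i-1}\setminus U_i$.* The set $O_{i-1}$ is open and disjoint from $M_i$, so $d(y,M_i)>0=d(y,\mathbb R^n\setminus U_i)$. Hence $\tau_i=0$ and $W_i=W_{i-1}$ near $y$, and the induction hypothesis applies.

Put $W=W_T$. It satisfies $|W-V|\le TD\varepsilon$ and is $T\varepsilon$-descending at every point of $O$.

*Step 3: the stepsize threshold.* Cover $K$ by finitely many of the balls given by (8). This yields $r\in(0,1]$ such that (7) holds for all $0\le a<r$. Let $r(\varepsilon)>0$ be the supremum of all such $r$.

The number $T$ and the definable objects $\Gamma,K,V,M_i,\Omega_i,H_i$ do not depend on $\varepsilon$. Condition (8) is first order, so the set $\{(\varepsilon,y):y\in U_i\}$ is definable. By (9) and (10), each $\tau_i$ and $W_i$ is then definable jointly in $(\varepsilon,x)$. Consequently, $\varepsilon\mapsto r(\varepsilon)$ is definable. Polynomial boundedness, applied to $t\mapsto1/r(1/t)$, gives $N\ge1$ such that $r(\varepsilon)>\varepsilon^N$ for all sufficiently small $\varepsilon$. □

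### A.4 DYADIC SUMMATION AND CONVERGENCE

*Proof of Theorem 2.1.* Fix $e\in\mathbb R^n$ with $\|e\|\le1$, and let $V=g+\langle e,\cdot\rangle$. For $y\in M_i$ and $(y,u)\in\Gamma$, (5) gives

$$\langle\nabla_{M_i}V(y),u\rangle=\langle\nabla_{M_i}g(y),u\rangle+\langle e,P_{T_yM_i}u\rangle\ge0.$$

Let $N$ be the exponent that Proposition A.3 provides for $V$, and put $\varepsilon_j=(c2^{-j})^{1/N}$.

Suppose that $j$ is large and $2^j\le l\le m\le2^{j+1}$. The stepsizes $\alpha_l,\dots,\alpha_{m-1}$ are at most $c2^{-j}=\varepsilon_j^N$, and their sum is at most $c$. Summing (7) with $\varepsilon=\varepsilon_j$, and replacing $W$ by $V$ at the two endpoints, gives

$$V(x_m)\le V(x_l)+T(2D+c)\,\varepsilon_j.$$

Splitting an arbitrary interval of indices at the powers of two, we obtain, for large $J$,

$$V(x_m)\le V(x_l)+T(2D+c)\sum_{j\ge J}\varepsilon_j\qquad(m\ge l\ge2^J).\tag{11}$$

The geometric tail tends to zero as $J\to\infty$. Hence $\limsup_kV(x_k)\le\liminf_kV(x_k)$, and the bounded sequence $V(x_k)$ converges. Apply this with $e=0$ and with each coordinate vector. Taking differences shows that every coordinate of $x_k$ converges, so $x_k\to x^*$ for some $x^*$.

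Finally, suppose that $0\notin\partial f(x^*)$. Separating this compact convex set from the origin and rescaling gives a vector $w$ with $\langle w,v\rangle>\|v\|$ for all $v\in\partial f(x^*)$. Since $\partial f$ is locally bounded with closed graph, the same inequality holds on $\partial f(x_k)$ for all large $k$. For these $k$,

$$\langle w,x_{k+1}\rangle\le\langle w,x_k\rangle-\alpha_k.$$

Boundedness of the trajectory then forces $\sum_k\alpha_k<\infty$. This proves the last assertion. □

**Remark A.4.** Let $N$ be the largest of the $n+1$ exponents used above. If $\alpha_k\le c(k+1)^{-p}$ with $0<p\le1$, the choice $\varepsilon_j=(c2^{-pj})^{1/N}$ gives a block error of order $2^{(1-p-p/N)j}$. The proof therefore also gives convergence of trajectories in $K$ whenever $p>N/(N+1)$. This threshold depends on $f$ and $K$. It is consistent with the counterexamples of (Anonymous, 2026, Theorem 2.5), in which the objective depends on $p$.
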